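# Approximating the Multilocation Dynamic Transshipment Problem with Symmetric, Time-Invariant Transshipment Costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the dynamic transshipment problem with an arbitrary number of locations. Fixed and variable transshipment costs are assumed to be the same in both directions and in all periods. Holding costs and fixed (possibly joint) and variable replenishment costs may depend arbitrarily on the location and the period. We give a deterministic polynomial time algorithm whose plan costs at most $O(\log n\,\log\log(n\Delta))$ times the optimum. Here $n$ is the number of location–period pairs with positive demand, and $\Delta$ is the ratio of the largest to the smallest positive demand. The factor is never worse than $O(\log^2 n)$. Since the model contains set covering, the guarantee is best possible up to its doubly logarithmic term unless P = NP. If either assumption on the transshipment costs is dropped, the problem is at least as hard to approximate as the directed Steiner tree problem. When there are no fixed transshipment costs and replenishment costs are time-invariant, we obtain a factor of 7.

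## 1. INTRODUCTION

A firm that stocks a product at many locations need not buy it, or store it, where it will be sold. Herer and Tzur [12] identified two reasons for moving stock between locations even when demand is known in advance: several locations can share the fixed cost of one replenishment, and stock can wait where holding it is cheap. They solved the two-location problem in polynomial time and pointed to systems with an arbitrary number of locations as the next step.

In such systems the two reasons interact. Consider a distributor of building materials with rural yards and urban outlets. A single purchase may be divided among several yards, remain there for weeks, and move toward the outlets in a series of consolidated shipments. Each shipment has a fixed cost, so it should serve many demands. However, a small early demand can tolerate stock with a high accumulated unit cost, provided that it arrives soon, while a large late demand can wait but requires cheap stock. The stock intended for one of them may therefore be of no use to the other, even if they are neighbors.

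The multilocation problem is NP-hard, so we ask how close to the optimum an efficient algorithm can come. To our knowledge, the only polynomial time guarantee available when fixed transshipment costs and unequal holding costs are both present is the factor $O(n^\varepsilon)$ that holds for all directed networks. Here $n$ is the number of location–period pairs with positive demand.

We answer the question, up to a doubly logarithmic term, when the cost of a transshipment depends neither on its direction nor on its date. This is the case, for example, when it is determined by a road network. All other costs may vary over locations and periods. Theorem 1 gives a factor of $O(\log n\,\log\log(n\Delta))$, where $\Delta$ is the ratio of the largest to the smallest positive demand. When $\Delta$ is polynomial in $n$, this is $O(\log n\,\log\log n)$. With joint and time-varying replenishment costs, a factor of $(1-\varepsilon)\ln n$ is already NP-hard to achieve.

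Section 2 reviews earlier work, and Section 3 states the model and the main theorem. Section 4 develops the structure on which the algorithm rests. Section 5 presents the algorithm and proves the theorem. Section 6 treats concave costs, the model without fixed transshipment costs, and lower bounds. Section 7 concludes.

## 2. LITERATURE REVIEW

The dynamic transshipment problem extends the model of Wagner and Whitin [20]. Herer and Tzur [12] solve it for two locations and time-invariant costs in $O(T^4)$ time, where $T$ is the number of periods. In [13] they consider many locations with identical holding costs, prove NP-hardness, and give an exponential exact procedure and a heuristic. Cunha, Kramer, and Melo [7] give further hardness results for multiplant lot sizing with transfers.

Good guarantees are known for related models in which the places of storage are prescribed. Levi et al. [15] obtain a constant factor for the one-warehouse multiretailer problem. For inventory routing, Nagarajan and Shi [18] obtain $O(\log T/\log\log T)$ under polynomial holding costs, and Bosman and Olver [2] obtain $O(\log\log T)$. In inventory routing each unit travels within one period and is stored only at its destination. In our problem a unit may be stored at any number of intermediate locations.

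With one period, our problem is the undirected cost-distance problem. Meyerson, Munagala, and Plotkin [17] approximate it within $O(\log n)$, and Chekuri, Khanna, and Naor [4] do so deterministically. Chuzhoy et al. [5] prove doubly logarithmic hardness under a complexity assumption. Gholami and Hajiaghayi [9] recently obtained a logarithmic factor for the undirected multicommodity version. These results do not cover several periods, because stock moves only forward in time. For general directed networks, Antonakopoulos [1] obtains $O(n^\varepsilon)$ in polynomial time, and Ghuge and Nagarajan [10] obtain $O(\log^2 n/\log\log n)$ in quasi-polynomial time.

Several of our tools are borrowed. Discarding expensive fractional routes is the filtering of Lin and Vitter [16]. Selecting centers with disjoint fractional supports goes back to [16] and to Shmoys, Tardos, and Aardal [19]. Centers at geometrically spaced levels, together with one greedy set cover, also appear in [9]. Bosman and Olver [2] give separate roles to the early and late parts of a demand's fractional supply. Our doubling argument follows the region growing of Leighton and Rao [14]. The new element is the treatment of time. We date each level of a demand's supply by a quantile of the fractional solution, and apply region growing to the choice of that quantile. This makes the dates of all levels compatible.

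## 3. NOTATION AND PRELIMINARIES

The problem is defined by the following nonnegative rational data.

| Symbol | Meaning |
|---|---|
| $L$, $T$ | numbers of locations and periods |
| $d_{it}$ | demand at location $i$ in period $t$ |
| $h_{it}$ | cost of holding a unit at $i$ from period $t$ to period $t+1$ |
| $K_{0t}$ | joint cost, incurred if any location is replenished in period $t$ |
| $K_{it}$, $c_{it}$ | fixed and per unit costs of replenishing $i$ in period $t$ |
| $A_{ij}$, $\hat c_{ij}$ | fixed and per unit costs of a transshipment from $i$ to $j$ |

Any replenishment or transshipment may also be prohibited, which we regard as an infinite cost. There are no backorders, capacities, lead times, or initial stocks. The transshipment costs are *time-invariant*, as the notation indicates, and *symmetric*: $A_{ij}=A_{ji}$ and $\hat c_{ij}=\hat c_{ji}$. No relation between $A_{ij}$ and $\hat c_{ij}$ is assumed. Stock may pass through several locations in one period.

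A *demand point* is a pair $u=(i_u,t_u)$ with positive demand $d_u$. There are $n\le LT$ demand points, and $\Delta=\max_u d_u/\min_u d_u$. Inside $O(\cdot)$, every logarithm is taken to be at least 1.

**DEFINITION 1:** The *replenishment network* has a source, a supplier node $(0,t)$ for each period, and a node $(i,t)$ for each location and period. Each arc $e$ has a *fixed cost* $a_e$ and a *length* $\ell_e$, which is its cost per unit.

| Arc | From, to | $(a_e,\ell_e)$ |
|---|---|---|
| joint | source, $(0,t)$ | $(K_{0t},0)$ |
| replenishment | $(0,t)$, $(i,t)$ | $(K_{it},c_{it})$ |
| inventory | $(i,t)$, $(i,t+1)$ | $(0,h_{it})$ |
| transshipment | $(i,t)$, $(j,t)$ | $(A_{ij},\hat c_{ij})$ |

The *period* $t(e)$ of an arc is the period of its head. Arcs other than joint arcs are *ordinary*.

All walks are directed. For a walk $Q$, let $a(Q)$ and $\ell(Q)$ be the sums of the fixed costs and of the lengths of its arcs. We call $Q$ an *$(\alpha,\beta)$-walk* if $a(Q)\le\alpha$ and $\ell(Q)\le\beta$. A walk is *internal* if it uses only inventory and transshipment arcs. A *route* of $u$ is a simple path from the source to $u$. It consists of a joint arc, a replenishment arc, and a possibly empty internal walk. We assume that every demand point has a route.

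A plan is a flow that meets all demands. Once the arcs in use are fixed, each demand may be sent along a shortest route among them. Hence some optimal plan uses a single route for each demand point, and the following linear program is a relaxation:

$$
\begin{aligned}
Z=\min\ &\sum_e a_ex_e+\sum_u d_u\sum_P \ell(P)f_u(P)\\
\text{s.t. }&\sum_P f_u(P)=1,\qquad \sum_{P\ni e}f_u(P)\le x_e\quad\text{for all }u,e,\qquad f\ge 0.
\end{aligned}\tag{1}
$$

Here $P$ ranges over the routes of $u$. Written with one unit flow per demand point, (1) has polynomial size. Flow decomposition then gives an optimal solution with polynomially many routes.

**THEOREM 1:** Suppose that the transshipment costs are symmetric and time-invariant. A deterministic polynomial time algorithm finds a plan of cost at most

$$O\big(\log n\cdot\min\{\log\log(n\Delta),\ \log n\}\big)\cdot Z .$$

Fix an optimal solution $(x,f)$ of (1), and let $\lambda_u=\sum_P\ell(P)f_u(P)$. If $Z=0$, every route in the support of $f$ is free, so assume $Z>0$. The *allowance* $D_u$ of $u$ is the smallest integral power of 2 that is at least $\max\{4\lambda_u,\ Z/(nd_u)\}$. Then

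$$\sum_u d_uD_u\le 8\sum_u d_u\lambda_u+2Z\le 10Z.\tag{2}$$

Demand points with the same allowance form a *class*. Since $\lambda_u\le Z/d_u$, each $D_u$ lies between $Z/(nd_u)$ and $8Z/d_u$. The number $M$ of classes therefore satisfies

$$M\le\min\{n,\ 1+\log_2(8n\Delta)\}.\tag{3}$$

A route $P$ of $u$ is *retained* if $f_u(P)>0$, $\ell(P)\le D_u$, and $a(P)\le 4Z$. Under $f_u$, the mean length is at most $D_u/4$ and the mean fixed cost is at most $\sum_e a_ex_e\le Z$. By Markov's inequality, the retained routes have total weight at least $1/2$. Let $P_u$ be a random route drawn from $f_u$, conditioned on being retained. Then

$$\Pr[e\in P_u]\le 2x_e.\tag{4}$$

Probabilities are only a notational device. The algorithm computes them exactly and makes no random choices.

## 4. SOLUTION FRAMEWORK

Our plan passes stock down a hierarchy of levels $k=H,H-1,\dots,0$, where

$$H=\lceil\log_2(4n)\rceil,\qquad R_k=2^kZ/n .$$

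Thus $R_H\ge4Z$. At each level some demand points are selected as *centers*. A center at level $k$ receives stock at its location, at a fixed cost of $O(R_k)$, and passes it to lower levels. It may receive this stock well before its own demand occurs. We must choose the dates so that each level is supplied no later than the level below it, while keeping the number of centers small.

The assumptions on the transshipment costs are used only through the following property.

**PROPERTY 1:** Let $Q$ be an internal $(\alpha,\beta)$-walk from $(i,s)$ to $(j,t)$.

(a) For every period $m$, there are $(\alpha,\beta)$-walks from $(i,m)$ to $(j,m)$ and from $(j,m)$ to $(i,m)$.

(b) For $s\le m\le t$, there is an $(\alpha,\beta)$-walk from $(i,s)$ to $(j,m)$.

(c) For $s\le m\le m'\le t$, there is a $(2\alpha,2\beta)$-walk from $(j,m)$ to $(j,m')$.

**PROOF:** For (a), delete the inventory arcs of $Q$ and perform its transshipments in period $m$, either forward or in reverse. For (b), follow $Q$ until it reaches period $m$, and apply (a) to the remainder. For (c), let $Q'$ be the part of $Q$ that begins at its first node in period $m$. Apply (a) to $Q'$ to go from $(j,m)$ to that node, and then apply (b) to $Q'$ to reach $(j,m')$. ∎

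We next record where a unit is when a given amount of fixed cost still separates it from its destination. For a route $P=e_1\cdots e_m$ and $y>0$, let $e(P,y)$ be the last arc $e_p$ for which $a(e_p\cdots e_m)\ge y$. If there is no such arc, let $e(P,y)=e_1$. Three facts follow directly.

- The part of $P$ after $e(P,y)$ has fixed cost less than $y$.
- The period of $e(P,y)$ is nonincreasing in $y$.
- For an ordinary arc $e$ of $P$, the values $y$ with $e(P,y)=e$ form an interval of length $a_e$.

**DEFINITION 2:** Let $\xi$ be uniform on $(0,1]$ and independent of $P_u$, and put $X_{uk}=e(P_u,\xi R_k)$. An arc $e$ is a *level-$k$ checkpoint* of $u$ if $\Pr[X_{uk}=e]>0$. Let $q_0(u,k)$ be the earliest period of such a checkpoint. The *window* of $u$ at level $k$ is $I_{uk}=[q_0(u,k),\,t_u]$.

By the first fact, each level-$k$ checkpoint of $u$ lies on a retained route whose remaining part is an $(R_k,D_u)$-walk. We call that part a *tail* of the checkpoint. By the third fact and (4),

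$$\Pr[X_{uk}=e]\le \frac{2a_ex_e}{R_k}\qquad\text{for every ordinary arc }e.\tag{5}$$

**PROPERTY 2:**

(a) If $s\le s'$ both lie in $I_{uk}$, there is a $(2R_k,2D_u)$-walk from $(i_u,s)$ to $(i_u,s')$.

(b) Suppose that an ordinary arc is a level-$k$ checkpoint of both $v$ and $u$, and that $D_v\le D_u$. If $s\in I_{vk}$, $s'\in I_{uk}$, and $s\le s'$, there is a $(6R_k,6D_u)$-walk from $(i_v,s)$ to $(i_u,s')$.

**PROOF:** For (a), take a tail of an earliest checkpoint and remove its replenishment arc, if it has one. What remains is an internal walk from period $q_0(u,k)$ to $u$. Apply Property 1(c).

For (b), let $e$ be the common checkpoint and let $m$ be the median of $s$, $t(e)$, and $s'$. The median of three numbers lies between any two of them. Since $t(e)$ belongs to both windows, we have $m\in I_{vk}\cap I_{uk}$ and $s\le m\le s'$. Go from $(i_v,s)$ to $(i_v,m)$ by (a). The two tails of $e$ are internal and start at the same node, so Property 1(a), applied to each, gives a $(2R_k,2D_u)$-walk from $(i_v,m)$ to $(i_u,m)$. Continue to $(i_u,s')$ by (a). ∎

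We now divide the checkpoints by date. Let $C=\lceil\log_2M\rceil+1$.

**DEFINITION 3:** For $r=1,\dots,C$, let

$$q_r(u,k)=\min\{t:\ \Pr[t(X_{uk})\le t]\ge r/C\}.$$

The *slice* $G_r(u,k)$ is the set of level-$k$ checkpoints of $u$ whose periods lie in the closed interval $[q_{r-1}(u,k),\,q_r(u,k)]$.

All these quantiles lie in $I_{uk}$, and they are nondecreasing in $r$. Since $\Pr[t(X_{uk})<q_{r-1}(u,k)]\le (r-1)/C$, we have

$$\Pr[X_{uk}\in G_r(u,k)]\ge 1/C.\tag{6}$$

For every outcome of $P_u$ and $\xi$ we have $t(X_{u,k+1})\le t(X_{uk})$. Hence

$$q_r(u,k+1)\le q_r(u,k).\tag{7}$$

A demand point that uses the same index $r$ at every level therefore has its dates in the required order.

For a set $G$ of arcs, let its *weight* $w(G)$ be the sum of $a_ex_e$ over its ordinary arcs. Every set has weight at most $Z$. The next property allows us to settle the joint costs in advance.

**PROPERTY 3:** One can find in polynomial time a set $S$ of joint arcs such that

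$$\sum_{e\in S}a_e\le 4C\,\big[1+\ln\big(n(H+1)C\big)\big]\,Z,\tag{8}$$

and every slice $G_r(u,k)$ that is disjoint from $S$ has weight at least $R_k/(4C)$.

**PROOF:** Call a slice $G_r(u,k)$ *special* if, with probability at least $1/(2C)$, $X_{uk}$ is a joint arc in that slice. By (4), the values $x_e$ of the joint arcs in a special slice sum to at least $1/(4C)$. Thus $4Cx$ is a fractional solution, of cost at most $4CZ$, to the problem of choosing joint arcs that meet all special slices. For a covering problem with $m$ requirements, the greedy algorithm finds a cover of cost at most $1+\ln m$ times the fractional optimum (Chvátal [6]). Here $m\le n(H+1)C$, which gives (8).

A slice disjoint from $S$ is not special. By (6), its ordinary arcs have total probability at least $1/(2C)$. By (5), their weight is at least $R_k/(4C)$. ∎

## 5. THE SOLUTION TO THE MULTILOCATION PROBLEM

In this section we

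1. select the centers and their dates, and
2. join them into a plan and bound its cost.

### 5.1. Selecting Centers and Dates

We treat the classes in increasing order of allowance, because stock that is cheap enough for one class is cheap enough for all that follow. At each level we maintain a set $Y_k$ of *marked* arcs. A mark on $e$ indicates that stock can be obtained near $e$ by period $t(e)$.

Each class chooses one index $r$. A late index lets the class use more of the existing marks, so that it needs fewer centers. An early index creates more marks for subsequent classes. Step 3 balances these effects.

**Algorithm**

**STEP 1:** Solve (1). Compute the classes, the slices, and the set $S$. Set $Y_k=\emptyset$ for $k=0,\dots,H$. Perform Steps 2–5 for each class, in increasing order of allowance.

**STEP 2:** For $r=0,\dots,C$ and $k=0,\dots,H$, compute the following sets.

- $O_{rk}$ is the set of demand points $u$ of the class that have no level-$k$ checkpoint $e\in S\cup Y_k$ with $t(e)\le q_r(u,k)$.
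- $N_{rk}$ is the set of ordinary arcs $e\notin Y_k$ such that, for some $u\in O_{rk}$, the arc $e$ is a level-$k$ checkpoint of $u$ and $t(e)\ge q_r(u,k)$.

Put $g_r=\sum_{k=0}^H w(N_{rk})$.

**STEP 3:** Choose an index $r\in\{1,\dots,C\}$ with $g_{r-1}\le 2g_r$. If there is none, choose $r=C$. For every $u$ in the class and every $k$, set $\tau_{uk}=q_r(u,k)$. Call the members of $O_{rk}$ *open* at level $k$.

**STEP 4:** For each $k$, scan $O_{rk}$ in nondecreasing order of $\tau_{uk}$. Make $u$ a level-$k$ center unless $G_r(u,k)$ shares an ordinary arc with $G_r(v,k)$ for some center $v$ already selected in this scan.

**STEP 5:** For each $k$, add $N_{rk}$ to $Y_k$.

Let $\Gamma_k$ be the set of level-$k$ centers from all classes. We first show that there are few of them.

**PROPERTY 4:** $\displaystyle\sum_{k=0}^H R_k|\Gamma_k|\le 12\,C(H+1)Z$.

**PROOF:** Put $W=(H+1)Z$. Consider one class, let $r$ be its chosen index, and take the sets $Y_k$ as they stand in Step 2.

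Let $u$ be a level-$k$ center of this class. Every arc of $G_r(u,k)$ has period at most $q_r(u,k)$, and $u\in O_{rk}$. Hence this slice is disjoint from $S\cup Y_k$. By Property 3, its weight is at least $R_k/(4C)$.

Since $q_{r-1}(u,k)\le q_r(u,k)$, we also have $u\in O_{r-1,k}$. Every arc of the slice has period at least $q_{r-1}(u,k)$, so its ordinary arcs all belong to $N_{r-1,k}$. By Step 4, the slices of distinct level-$k$ centers of the class share no ordinary arc. Summing over centers and levels gives

$$\sum_k R_k\cdot(\text{number of level-}k\text{ centers of the class})\le 4C\,g_{r-1}.\tag{9}$$

If Step 3 found a suitable index, then $g_{r-1}\le2g_r$. Otherwise each of $g_1,\dots,g_C$ is less than half of its predecessor, and

$$g_{r-1}=g_{C-1}\le g_0/2^{C-1}\le W/M.$$

In both cases,

$$g_{r-1}\le 2g_r+W/M.\tag{10}$$

Step 5 increases $\sum_kw(Y_k)$ by exactly $g_r$, and this sum never exceeds $W$. The chosen values $g_r$, one for each class, therefore sum to at most $W$. Summing (9) and (10) over the $M$ classes gives the bound $4C(2W+W)$. ∎

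We next show that the centers can serve every demand point on time.

**PROPERTY 5:** For every demand point $u$ and level $k$, there is a walk to $(i_u,\tau_{uk})$ that starts either at the source or at $(i_v,\tau_{vk})$ for some $v\in\Gamma_k$ with $D_v\le D_u$. Its length is at most $12D_u$, and its fixed cost, excluding arcs of $S$, is at most $12R_k$.

**PROOF:** There are three cases.

*Case 1. The point $u$ is open at level $k$.* If $u$ is a center, use the empty walk. Otherwise Step 4 provides a center $v$ of the same class that shares an ordinary level-$k$ checkpoint with $u$ and has $\tau_{vk}\le\tau_{uk}$. Property 2(b) gives a $(6R_k,6D_u)$-walk.

*Case 2. The point $u$ has a level-$k$ checkpoint $e$ with $t(e)\le\tau_{uk}$ that was added to $Y_k$ by an earlier class.* Then $e$ is a level-$k$ checkpoint of some point $u'$ of that class which is open at level $k$ and satisfies

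$$\tau_{u'k}\le t(e)\le\tau_{uk},\qquad D_{u'}\le D_u .$$

Case 1 gives a $(6R_k,6D_{u'})$-walk from a center in the class of $u'$ to $(i_{u'},\tau_{u'k})$. Property 2(b) gives a $(6R_k,6D_u)$-walk from there to $(i_u,\tau_{uk})$.

*Case 3. The point $u$ has a level-$k$ checkpoint $e\in S$ with $t(e)\le\tau_{uk}$.* Take a retained route that consists of $e$ and a tail of $e$. Keep its first two arcs, and apply Property 1(b) to its internal part with $m=\tau_{uk}$. The resulting walk starts at the source and has length at most $D_u$. Its fixed cost, excluding $e$, is at most $R_k$.

By the definition of $O_{rk}$, at least one of these cases applies. ∎

### 5.2. Constructing the Plan

**PROOF OF THEOREM 1:** We pay for the arcs of $S$ and for three families of walks. The fixed costs stated below exclude arcs of $S$.

1. For each demand point $u$, take the walk of Property 5 at level 0. Extend it from $(i_u,\tau_{u0})$ to $(i_u,t_u)$ by Property 2(a). The fixed cost is at most $14R_0$ and the length is at most $14D_u$.

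2. For each $k<H$ and $u\in\Gamma_k$, take the walk of Property 5 at level $k+1$. Extend it from $(i_u,\tau_{u,k+1})$ to $(i_u,\tau_{uk})$ by Property 2(a) at level $k+1$. This is permitted because $u$ uses the same index at all levels, so (7) gives
$$q_0(u,k+1)\le\tau_{u,k+1}\le\tau_{uk}\le t_u.$$
The fixed cost is at most $14R_{k+1}=28R_k$ and the length is at most $14D_u$.

3. For each $u\in\Gamma_H$, take a retained route through an earliest level-$H$ checkpoint of $u$. Its replenishment occurs no later than $\tau_{uH}$. Property 1(b) turns it into a walk from the source to $(i_u,\tau_{uH})$. The fixed cost is at most $4Z\le R_H$ and the length is at most $D_u$.

Trace these walks backward from a demand point $u$. Its own walk starts at the source or at a level-0 center. The walk of a level-$k$ center starts at the source or at a level-$(k+1)$ center, and that of a level-$H$ center starts at the source. Allowances never increase along the way. We therefore reach the source after at most $H+2$ walks, each of length at most $14D_u$. Send $d_u$ units along their concatenation. Doing so for every $u$ yields a feasible plan.

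By (2), its variable cost is at most

$$14(H+2)\sum_ud_uD_u\le140(H+2)Z.$$

By Property 4, its fixed cost is at most

$$\sum_{e\in S}a_e+14nR_0+28\sum_kR_k|\Gamma_k|\ \le\ \sum_{e\in S}a_e+14Z+336\,C(H+1)Z .$$

Both $H$ and $C$ are $O(\log n)$, so by (8) the total cost is $O(C\log n)Z$. By (3), $C=O(\min\{\log\log(n\Delta),\log n\})$.

The solution of (1) has polynomially many routes, and the distribution of each $X_{uk}$ is obtained by adding interval lengths along these routes. Steps 2–5 are performed at most $n$ times, and all the walks above are constructed explicitly. The algorithm therefore runs in polynomial time. ∎

## 6. EXTENSIONS TO THE MODEL

### 6.1. Concave Costs and Several Suppliers

The proof of Theorem 1 permits parallel arcs, fixed costs on inventory arcs, lengths on joint arcs, and several supplier nodes per period. This gives the following generalization.

**COROLLARY 1:** Allow several suppliers, each with its own joint and replenishment arcs. Let the cost of each arc be a nondecreasing concave function of its flow that vanishes at zero and can be evaluated in polynomial time. If the transshipment cost functions are symmetric and time-invariant, then the factor of Theorem 1 holds relative to the optimal cost.

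**PROOF:** We use the standard linearization. With concave costs, some optimal plan uses one route per demand point (Zangwill [21]). Its positive flows lie between $d_{\min}=\min_u d_u$ and $U=\sum_ud_u$. Replace an arc with cost function $\varphi$ by parallel arcs, one for each $b=d_{\min},2d_{\min},4d_{\min},\dots$ below $2U$, with fixed cost $\varphi(b)$ and length $\varphi(b)/b$. This preserves symmetry and time invariance.

For every $y\ge0$ we have $\varphi(y)\le\varphi(b)+y\varphi(b)/b$. Since $\varphi$ is subadditive, the true cost of any plan is at most its cost in the new network. Conversely, each $y\in[d_{\min},U]$ has a $b$ with $y\le b<2y$, and then $\varphi(b)+y\varphi(b)/b\le2\varphi(b)\le4\varphi(y)$. The optimum thus increases by a factor of at most 4. ∎

### 6.2. No Fixed Transshipment Costs

The basic model of [12] has no fixed transshipment costs. Here one level of centers suffices, even with joint replenishment costs. We combine Property 1 with the clustering of [19] and a rounding of the joint orders in the manner of [15].

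**THEOREM 2:** Suppose that there are no fixed transshipment costs, that the variable transshipment costs are symmetric and time-invariant, and that $K_{0t}=K_0$, $K_{it}=K_i$, and $c_{it}=c_i$ for all $t$. Holding costs may be arbitrary. Then a plan of cost at most $7Z$ can be found in polynomial time.

**PROOF:** In this proof let $D_u=7\lambda_u/5$, and retain the routes with $f_u(P)>0$ and $\ell(P)\le D_u$. Their total weight under $f_u$ is at least $2/7$. Let $b_u$ be their earliest replenishment period, and let $m_u$ be a weighted median of their replenishment periods. The retained routes that start in $[b_u,m_u]$ have weight at least $1/7$, and so do those that start in $[m_u,t_u]$.

Let $\sigma_t$ be the sum of $x_e$ over the joint arcs of periods $1,\dots,t$, with $\sigma_0=0$. Pay the joint cost in period $t$ whenever $(\sigma_{t-1},\sigma_t]$ contains a multiple of $1/7$. This costs at most $7K_0\sigma_T$. Since $\sigma_{m_u}-\sigma_{b_u-1}\ge 1/7$, each interval $[b_u,m_u]$ contains a paid period $\tau_u$.

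Let $G_u$ be the set of replenishment arcs of the retained routes of $u$ that start in $[m_u,t_u]$. Then $\sum_{e\in G_u}x_e\ge1/7$. Scan the demand points in nondecreasing order of $D_u$, and make $u$ a center if $G_u$ is disjoint from the sets of all previous centers. For each center $v$, choose the location $i$ with the smallest $K_i$ among those replenished by arcs of $G_v$, and replenish it in period $\tau_v$. This costs $K_i\le7\sum_{e\in G_v}a_ex_e$. The sets of the centers are disjoint, so all fixed costs together are at most $7\sum_ea_ex_e$.

Every $u$ has a center $v$, possibly itself, with $D_v\le D_u$ and an arc $e\in G_u\cap G_v$. Let $(j,s)$ be the head of $e$. Then $b_v\le\tau_v\le m_v\le s\le t_v$. Supply $u$ in four stages.

1. Buy at the location $i$ chosen for $v$, and move the stock to $(i_v,\tau_v)$. Property 1(a), applied to a retained route of $v$ that is replenished at $i$, bounds the length by $D_v$, including the price $c_i$.
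2. Carry the stock to $(i_v,s)$. Property 1(c), applied to the earliest retained route of $v$, bounds the length by $2D_v$.
3. Move it to $(j,s)$. Property 1(a), applied to a retained route of $v$ through $e$, bounds the length by $D_v$.
4. Follow the rest of a retained route of $u$ through $e$, which has length at most $D_u$.

The total length is at most $5D_u=7\lambda_u$. Hence the plan costs at most $7Z$. ∎

### 6.3. Limits on Further Improvement

We use two published hardness results, each valid for every fixed $\varepsilon>0$.

- Set covering with $n$ elements cannot be approximated within $(1-\varepsilon)\ln n$ in polynomial time unless P = NP (Dinur and Steurer [8]).
- The directed Steiner tree problem with $n$ terminals cannot be approximated within $\log^{2-\varepsilon}n$ in polynomial time unless NP has quasi-polynomial Las Vegas algorithms (Halperin and Krauthgamer [11]).

Part (a) below is a known feature of time-varying ordering costs (see [3, 15]). We include the reduction for completeness.

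**THEOREM 3:** The following statements hold even when all positive demands equal 1 and all holding and per unit costs are zero.

(a) The problem of Theorem 1 cannot be approximated within $(1-\varepsilon)\ln n$ in polynomial time unless P = NP.

(b) If the transshipment costs may be asymmetric, or may be symmetric but time-varying, then the problem is at least as hard to approximate as the directed Steiner tree problem with $n$ terminals.

**PROOF:** For (a), create a location for each element and a period for each set. Let $K_{0t}=1$. Location $i$ may be replenished in period $t$, at no further cost, exactly when set $t$ contains element $i$. Prohibit all transshipments, and place a unit demand at every location in the last period. The periods in which a plan replenishes form a cover, and every cover gives a plan whose cost is at most its size.

For (b), take a directed graph with arc costs, a root, and terminals. Create a location for each vertex. Allow replenishment only at the root, free of charge, and place unit demands at the terminals in the last period. With asymmetric costs, one period already reproduces the directed Steiner tree problem.

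With symmetric, time-varying costs, divide the horizon into as many rounds as there are vertices. In each round, give each arc $(i,j)$ two consecutive periods of its own and a new location $z$. In the first period allow transshipments only between $i$ and $z$, at a fixed cost equal to the cost of the arc. In the second allow them only between $z$ and $j$, at no cost. A route can pass through $z$ only from $i$ to $j$. The arcs paid for by a plan therefore connect the root to all terminals. Conversely, any arborescence is realized at its own cost by using its arcs of depth $p$ in round $p$. ∎

With unit demands, the factor of Theorem 1 is $O(\log n\log\log n)$. Under the complexity assumption of [11], part (b) thus shows that neither symmetry nor time invariance can be removed from that theorem.

## 7. DISCUSSION AND CONCLUSIONS

When transshipment costs are symmetric and time-invariant, the multilocation dynamic transshipment problem can be approximated within $O(\log n\log\log(n\Delta))$. This holds with fixed transshipment costs, joint replenishment costs, and arbitrary differences in holding costs. The guarantee is measured against the linear program (1), so it also bounds the integrality gap of that formulation. We have not tried to optimize the constants or to test the algorithm computationally.

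The analysis rests on two observations. A sequence of transshipments can be reversed or moved to another period without raising its cost, so a demand point can draw on a neighbor's stock whenever that stock is early enough and cheap enough. The conflict between these two requirements can then be resolved by one choice of date quantile per class, at a loss that is only logarithmic in the number of classes.

We have not determined whether the doubly logarithmic term is necessary, or whether its dependence on $\Delta$ can be removed. Our logarithmic lower bound uses joint and time-varying replenishment costs, so better guarantees may be possible when all costs are time-invariant. Positive transshipment lead times would require a different approach, since Property 1 fails in their presence.

## REFERENCES

[1] S. Antonakopoulos, Approximating directed buy-at-bulk network design, Proc WAOA 2010, Lecture Notes in Computer Science 6534, 2011, 13–24.

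[2] T. Bosman and N. Olver, Improved approximation algorithms for inventory problems, Proc IPCO, 2020; arXiv:1912.00101.

[3] L.M.A. Chan, A. Muriel, Z.-J.M. Shen, D. Simchi-Levi, and C.-P. Teo, Effective zero-inventory-ordering policies for the single-warehouse multiretailer problem with piecewise linear cost structures, Management Sci 48 (2002), 1446–1460.

[4] C. Chekuri, S. Khanna, and J. Naor, A deterministic algorithm for the cost-distance problem, Proc SODA, 2001, 232–233.

[5] J. Chuzhoy, A. Gupta, J. Naor, and A. Sinha, On the approximability of some network design problems, ACM Trans Algorithms 4 (2008), Article 23.

[6] V. Chvátal, A greedy heuristic for the set-covering problem, Math Oper Res 4 (1979), 233–235.

[7] J.O. Cunha, H.H. Kramer, and R.A. Melo, On the computational complexity of uncapacitated multi-plant lot-sizing problems, arXiv:2003.04438, 2020.

[8] I. Dinur and D. Steurer, Analytical approach to parallel repetition, Proc STOC, 2014, 624–633.

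[9] I. Gholami and M. Hajiaghayi, Nonuniform buy-at-bulk network design: Tight approximation and LP integrality gap, arXiv:2611.06894, 2026.

[10] R. Ghuge and V. Nagarajan, Quasi-polynomial algorithms for submodular tree orienteering and other directed network design problems, Proc SODA, 2020; arXiv:1812.01768.

[11] E. Halperin and R. Krauthgamer, Polylogarithmic inapproximability, Proc STOC, 2003, 585–594.

[12] Y.T. Herer and M. Tzur, The dynamic transshipment problem, Naval Res Logist 48 (2001), 386–408.

[13] Y.T. Herer and M. Tzur, Optimal and heuristic algorithms for the multi-location dynamic transshipment problem with fixed transshipment costs, IIE Trans 35 (2003), 419–432.

[14] T. Leighton and S. Rao, Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms, J ACM 46 (1999), 787–832.

[15] R. Levi, R. Roundy, D. Shmoys, and M. Sviridenko, A constant approximation algorithm for the one-warehouse multiretailer problem, Management Sci 54 (2008), 763–776.

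[16] J.-H. Lin and J.S. Vitter, Approximation algorithms for geometric median problems, Inform Process Lett 44 (1992), 245–249.

[17] A. Meyerson, K. Munagala, and S. Plotkin, Cost-distance: Two metric network design, SIAM J Comput 38 (2008), 1648–1659.

[18] V. Nagarajan and C. Shi, Approximation algorithms for inventory problems with submodular or routing costs, Math Program 160 (2016), 225–244.

[19] D.B. Shmoys, É. Tardos, and K. Aardal, Approximation algorithms for facility location problems, Proc STOC, 1997, 265–274.

[20] H.M. Wagner and T.M. Whitin, Dynamic version of the economic lot size model, Management Sci 5 (1958), 89–96.

[21] W.I. Zangwill, Minimum concave cost flows in certain networks, Management Sci 14 (1968), 429–450.
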